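# Counterfactual fairness and exact demographic parity in one-shot batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an agent that has finished learning in a causal contextual bandit and must assign actions to $N$ people at once. We impose two fairness requirements. No person's decision may depend on that person's own sensitive attribute, and all sensitive groups must receive each action at the same rate in the batch actually served. A constant policy meets both but discards the context. We show that both can be met exactly, in every batch and without distributional assumptions. With $d$ contexts, a fixed number of actions and a fixed number of comparably sized groups, the regret is $O(\sqrt{d/N}/\sigma)$, where $\sigma$ measures how much the groups' context frequencies differ. This rate is optimal for two groups and two actions, even among rules that may miss parity by a small multiple of $\sqrt{dN}$ people. Finally, the decisions can be made deterministic, with a rounding error independent of $N$ and $d$. For two groups and two actions, the error is less than one person.

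**KEYWORDS** causal contextual bandits, counterfactual fairness, demographic parity, impartial mechanisms, derandomization

## 1 Introduction

Subramanian and Ravindran (2024) study a contextual bandit agent that knows a causal graph, buys one table of targeted experiments, and then deploys a policy. They obtain counterfactual fairness by keeping sensitive variables out of the policy's input. To obtain demographic parity as well, they give everyone the same action. They leave open whether parity can be achieved with little loss, and what the trade-off between fairness and performance is.

We answer both questions for an agent that serves a batch of people in one shot, and we require parity in that batch. The two notions then appear to conflict. To equalize rates, the agent must react to who is in which group, yet no decision may react to the group of the person who receives it. We show that the conflict can be resolved exactly, and we determine the cost.

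### 1.1 Motivating examples

An agency may have to invite the same fraction of applicants from each group, while being forbidden to use an applicant's group in that applicant's decision. A campaign may rely on self-reported groups and want nobody to gain by misreporting.

A toy example shows that non-constant solutions exist. Place three people on a cycle, with labels $w_i\in\{0,1\}$, and select person $i$ with probability $\frac12+\frac12(w_{i+1}-w_{i-1})$. Nobody's probability depends on their own label, and every non-empty group has selection rate exactly $\frac12$. The difficulty is to make such a rule nearly optimal.

### 1.2 Our framework

The agent has reward estimates from its learning phase. It sees the contexts and sensitive labels of a batch and gives each person a lottery over actions. A rule is *impartial* if no lottery depends on its recipient's label. It is *balanced* if the group rates satisfy prescribed linear equations, such as demographic parity, in every batch.

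We compare against the best balanced map from contexts to lotteries, chosen with knowledge of all the labels. This benchmark need not be impartial.

### 1.3 Contributions

1. We construct a rule that is exactly impartial and exactly balanced, and we bound its regret on every batch (Theorem 3.1). It allows any number of groups and actions.
2. We show that its regret is optimal, and remains so until the permitted imbalance reaches order $\sqrt{dN}$ (Theorem 3.2). An imbalance of order $\sqrt{(d+\ln N)N}$ permits zero regret (Theorem 3.3).
3. We show that, combined with one-shot experiments, the rule converges to the best reward that impartial rules can attain under parity (Theorem 3.4).
4. We make the rule deterministic, so that the realized action is unaffected by its recipient's label (Theorem 4.1).

### 1.4 Related work

Seeking parity through non-sensitive features is studied by Chan and Eyster (2003), Lipton et al. (2018) and Chzhen and Schreuder (2020). With finite samples, Hou and Zhang (2024) and Chzhen et al. (2024) obtain approximate population parity without using the attribute at decision time. Hou and Zhang also prove near-minimax risk bounds and identify a cost of group-blindness, to which our factor $1/\sigma$ is analogous. Chzhen et al. (2020) obtain distribution-free parity on average over the training data, but use each person's own attribute. Huh et al. (2026) bound cumulative violations of counterfactual fairness in causal bandits. In contrast, our constraints hold exactly in each batch. In exchange, our rule needs the other batch members' labels.

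Impartiality comes from mechanism design (de Clippel et al., 2008; Alon et al., 2011). We know of no earlier impartial rule that combines exact group parity with vanishing regret.

Several of our tools are borrowed. Adding noise to limit one person's influence comes from differential privacy (McSherry and Talwar, 2007; Ghosh et al., 2009). Our cancellation identity is a form of Cramer's rule, and related determinantal identities appear in Bernoulli factories (Niazadeh et al., 2021). Derandomizing a rule that ignores its recipient's report is an idea of Aggarwal et al. (2005). Our rounding uses the method of Beck and Fiala (1981), in the multicolour form of Doerr and Srivastav (2003), and the laminar rounding of Budish et al. (2013). Our explicit rounding adapts the modular matchings of Duffus et al. (1994).

## 2 Methodology

### 2.1 Problem formalism

#### 2.1.1 Underlying model

A causal graph relates main contexts $\mathcal C^A$, auxiliary contexts $\mathcal C^B$, an action $X$ and a reward $Y\in[0,1]$. The action affects only $Y$. The sensitive variable $W$ belongs to $\mathcal C^B$. There are $d$ values of $\mathcal C^A$, called *types*, $m\ge2$ values of $W$, called *labels*, and $K$ actions. We write $\Delta_K$ for the set of lotteries over actions.

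#### 2.1.2 Protocol

Unit $i\in[N]$ has a type $c_i$, reward estimates $\mu_i\in[0,1]^K$ and a label $w_i$. The types and estimates are fixed, and the label vector $w\in[m]^N$ is arbitrary. Group $k$ is $G_k=\{i:w_i=k\}$.

A *rule* maps $w$ to an allocation $p=(p_1,\dots,p_N)\in\Delta_K^N$. It is **impartial** if each $p_i$ depends on $w$ only through $w_{-i}$, the labels of the other units.

The *rate* of a non-empty group is the average of its members' lotteries. Fix an affine subspace $\mathcal L\subseteq(\mathbb R^K)^m$. An allocation is **balanced** if some $Q\in\mathcal L$ has $Q_k$ equal to the rate of $G_k$ for every non-empty group. Three examples are:

- *Demographic parity:* $\mathcal L=\{Q:Q_1=\dots=Q_m\}$.
- *Quotas:* $\mathcal L=\{(q,\dots,q)\}$ for a given lottery $q$.
- *Equalized odds:* each label also records a qualification, and $\mathcal L$ equates the rates of labels with the same qualification.

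#### 2.1.3 Objective

The value of an allocation is $V(p)=\frac1N\sum_i\langle\mu_i,p_i\rangle$. A *policy* is a map $\pi:[d]\to\Delta_K$, identified with the allocation $p_i=\pi(c_i)$. Define

$$\mathrm{OPT}=\max\{V(\pi):\pi\text{ is a policy balanced at }w\},\qquad \mathrm{Regret}=\mathrm{OPT}-V(p).$$

For a vector $P$ and a function $f$ on $[d]$, write $Pf=\sum_cP(c)f(c)$. For probability vectors $P_1,\dots,P_m$, define their *separation*

$$s(P_1,\dots,P_m)=\min_{\|\lambda\|_1=1}\Big\|\sum_k\lambda_kP_k\Big\|_1\in[0,1].$$

It is positive exactly when the vectors are linearly independent. Moving each vector by at most $\delta$ in $\ell_1$ changes it by at most $\delta$.

For two vectors, $s\ge\|P_1-P_2\|_1/4$. Indeed, coefficients of the same sign give norm 1, while $\|tP_1-(1-t)P_2\|_1$ is at least both $|2t-1|$ and $\frac12\|P_1-P_2\|_1-|2t-1|$.

**TABLE 1** Further notation.

| Notation | Meaning |
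|---|---|
| $T(G)\in\mathbb Z^d$ | Type counts of a set $G$ of units |
| $T$, $T^{(i)}$ | The tables $(T(G_k))_k$ and $(T(G_k\setminus i))_k$ |
| $P_k$ | Type frequencies in $G_k$ |
| $\ell$ | Size of the smallest group |
| $\sigma$ | The separation $s(P_1,\dots,P_m)$ of the batch |
| $\bar p$ | The batch average $\frac1N\sum_ip_i$ |

#### 2.1.4 Assumptions

We assume that $\mathcal L$ contains $(q,\dots,q)$ for some $q\in\Delta_K$ with $\gamma=\min_xq(x)>0$. For demographic parity we take $q$ uniform, so $\gamma=1/K$. Only Section 3.3 assumes that the batch is random.

### 2.2 Solution approach

#### 2.2.1 Overall idea

Two simple approaches fail. An allocation that ignores all labels and always has parity must be constant: putting unit $i$ alone in a group forces $p_i=\bar p$. A sequential rule, in which each unit sees only earlier labels, meets quotas only by giving everyone $q$. Switching the last label affects nobody and so forces $p_N=q$, and induction does the rest.

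We therefore let every unit look at all the others. A unit perturbs their table of counts, optimizes a policy for the perturbed table, and corrects that policy with a determinant. Within a group, the term that unit $j$ contributes to unit $i$ cancels the term that $i$ contributes to $j$. The cancellation is exact because both terms are weighted by a function of the batch with both units removed.

#### 2.2.2 The correction

Let $\varepsilon=\sqrt{d/N}$, and let $\omega$ be the probability mass function on $\mathbb Z^d$ proportional to $e^{-\varepsilon\|v\|_1}$. Each coordinate has mean absolute value $1/\sinh\varepsilon\le1/\varepsilon$.

Consider a table $\theta=(\theta_1,\dots,\theta_m)\in(\mathbb Z^d)^m$. Let $\theta_k^+$ be the entrywise positive part, $n_k=\|\theta_k^+\|_1$ and $\hat P_k=\theta_k^+/n_k$. Suppose all $n_k>0$ and the $\hat P_k$ are linearly independent. Solve two linear programs, breaking ties in a fixed way:

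- Let $\pi^\theta$ maximize $V$ over policies with $(\hat P_k\pi)_k\in\mathcal L$. The constant policy $q$ is feasible.
- Let $\varphi:[d]\to\mathbb R^m$ minimize $\max_{l,c}|\varphi_l(c)|$ subject to $\hat P_k\varphi=e_k$ for all $k$, where $e_k$ is a standard basis vector.

Put

$$\Lambda=m\max_{l,c}|\varphi_l(c)|\ge1,\qquad \kappa=14\Lambda/\gamma,\qquad \varepsilon_k=\varepsilon+\kappa/n_k.$$

Call $\theta$ *admissible* if these objects are defined, all $\varepsilon_k\le1$, and all entries of $\theta$ lie in $[-N,2N]$. Nothing so far depends on the labels.

For admissible $\theta$, define

$$f_x(c)=\pi^\theta(x|c)-q(x),\qquad y_{kx}=\hat P_kf_x,\qquad z_x(c)=(\varphi(c),\Lambda f_x(c))\in\mathbb R^{m+1}.$$

Then $|y_{kx}|\le1$ and $\|z_x(c)\|_2\le2\Lambda$. For a set $G$ of units, let

$$t_k(G)=\|\theta_k-T(G)\|_1/n_k,\qquad h_k(G)=\omega(\theta_k-T(G))\,e^{-\kappa t_k(G)},$$

$$R_{kx}(G)=\frac1{n_k}\Big[\sum_{j\in G}h_k(G\setminus j)\,z_x(c_j)-(|G|+1)\,h_k(G)\,\Lambda y_{kx}\,e_{m+1}\Big].\tag{1}$$

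Removing one unit from $G$ changes $\ln h_k(G)$ by at most $\varepsilon_k$. The correction for unit $i$ is the following determinant, written by rows:

$$D_i^\theta(x)=\frac{e^{-\kappa\sum_k\varepsilon_k}}{\Lambda}\det\big[R_{1x}(G_1\setminus i);\ \dots;\ R_{mx}(G_m\setminus i);\ z_x(c_i)\big].\tag{2}$$

Set $D_i^\theta=0$ for inadmissible $\theta$. Our rule is

$$p_i=q+\sum_\theta D_i^\theta.\tag{3}$$

#### 2.2.3 Algorithm

Let $\Omega_i(\theta)=\prod_k\omega(\theta_k-T(G_k\setminus i))$. An action with law $p_i$ is drawn as follows.

> **Algorithm 1: Decision for unit $i$**
> 1. Draw $\theta\sim\Omega_i$ by adding noise to $T^{(i)}$.
> 2. Compute $D_i^\theta$ from Equation 2.
> 3. Draw an action from $q+D_i^\theta/\Omega_i(\theta)$.

This takes two linear programs and $K$ determinants. Computing $p_i$ itself requires summing at most $(3N+1)^{md}$ terms.

## 3 Theoretical results

### 3.1 Exact balance and regret bound

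**Theorem 3.1 (Main result).** Equation 3 defines an impartial rule that is balanced for every $w\in[m]^N$. Whenever $\ell\ge1$ and $\sigma>0$,

$$\mathrm{Regret}\le208\,\frac{m^2\sqrt{dN}}{\gamma\,\ell\,\sigma}.$$

*Proof.* Labels enter Equation 2 only through the sets $G_k\setminus i$, so the rule is impartial. After a preliminary lemma, we show that each $p_i$ is a lottery, that balance is exact, and that the regret is small.

#### 3.1.1 A stability lemma

**Lemma 1.** Let $P_1',\dots,P_m'$ be probability vectors with separation $s>0$.

(a) Some $\varphi:[d]\to\mathbb R^m$ has $P_k'\varphi=e_k$ for all $k$ and $\max_{l,c}|\varphi_l(c)|\le1/s$.

(b) Let $\pi$ be a policy, let $Q\in\mathcal L\cap\Delta_K^m$, and suppose $\|P_k'\pi-Q_k\|_\infty\le\delta$ for all $k$. Then some policy $\tilde\pi$ has $(P_k'\tilde\pi)_k\in\mathcal L$ and $V(\tilde\pi)\ge V(\pi)-m\delta/(\gamma s)$.

*Proof.* (a) The functional $\sum_k\lambda_kP_k'\mapsto\lambda_l$ has norm at most $1/s$ on a subspace of $\ell_1^d$. Let $\varphi_l$ be its Hahn–Banach extension.

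(b) Let $t=m\delta/(\gamma s)$ and

$$\tilde\pi(c)=\frac{\pi(c)-\sum_k\varphi_k(c)(P_k'\pi-Q_k)+tq}{1+t}.$$

The subtracted vector has sum zero and entries of size at most $t\gamma$. So $\tilde\pi$ is a policy with $\tilde\pi\ge\pi/(1+t)$, which gives the value bound. Also $P_k'\tilde\pi=(Q_k+tq)/(1+t)$, and $\mathcal L$ is affine. ∎

#### 3.1.2 The outputs are lotteries

Fix an admissible $\theta$, an index $k$ and a set $G$, and write $t=t_k(G)$. Since $T(G)\ge0$, we have $\|T(G)-\theta_k^+\|_1\le tn_k$, and hence $\big||G|-n_k\big|\le tn_k$. Using $\hat P_kz_x=e_k+\Lambda y_{kx}e_{m+1}$,

$$\frac{R_{kx}(G)}{h_k(G)}-e_k=\frac{(T(G)-\theta_k^+)z_x}{n_k}+\frac1{n_k}\sum_{j\in G}\Big(\frac{h_k(G\setminus j)}{h_k(G)}-1\Big)z_x(c_j)+\Big(1-\frac{|G|+1}{n_k}\Big)\Lambda y_{kx}e_{m+1}.$$

Because $\varepsilon_k\le1$, each ratio in the sum is within $2\varepsilon_k$ of 1. The three terms therefore have norms at most $2\Lambda t$, $4\Lambda\varepsilon_k(1+t)$ and $\Lambda(t+1/n_k)$. As $1/n_k\le\varepsilon_k\le1$,

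$$\big\|R_{kx}(G)/h_k(G)-e_k\big\|_2\le7\Lambda\,(t_k(G)+\varepsilon_k).\tag{4}$$

For unit $i$, put

$$\eta=7\Lambda\sum_k\big(t_k(G_k\setminus i)+\varepsilon_k\big),\qquad \rho=e^{-2\eta/\gamma}=e^{-\kappa\sum_k(t_k(G_k\setminus i)+\varepsilon_k)}.$$

In Equation 2, divide row $k$ by $h_k(G_k\setminus i)$ and the last row by $\Lambda$. Then $D_i^\theta(x)/\Omega_i(\theta)$ equals $\rho$ times the resulting determinant.

Expand that determinant multilinearly around the rows $e_1,\dots,e_m$. The leading term is $f_x(c_i)$. By Hadamard's inequality and Equation 4, the other terms total at most $2(e^\eta-1)\le e^{2\eta}-1$ in absolute value.

Bernoulli's inequality gives $1/\rho\ge1+(e^{2\eta}-1)/\gamma$, that is, $\rho(e^{2\eta}-1)\le\gamma(1-\rho)$. Therefore

$$q(x)+\frac{D_i^\theta(x)}{\Omega_i(\theta)}\ \ge\ q(x)+\rho f_x(c_i)-\gamma(1-\rho)\ \ge\ \rho\,\pi^\theta(x|c_i).\tag{5}$$

Only the last column in Equation 2 depends on $x$, and these columns sum to zero over $x$. Hence $\sum_xD_i^\theta(x)=0$. So Step 3 of Algorithm 1 uses a valid lottery, and $p_i$ is the mixture of these lotteries under $\Omega_i$.

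#### 3.1.3 Balance is exact

Fix an admissible $\theta$, an action $x$ and a non-empty group $G=G_l$. For $i\in G$ and $k\ne l$, row $k$ of Equation 2 is $R_{kx}(G_k)$, which does not depend on $i$. Let $F(u,v)$ be the determinant with these rows, with $u$ in row $l$, and with $v$ in the last row. It is an alternating bilinear form.

Write $z_i=z_x(c_i)$. By Equation 1,

$$\sum_{i\in G}F\big(R_{lx}(G\setminus i),z_i\big)=\frac1{n_l}\sum_{\substack{i,j\in G\\ i\ne j}}h_l(G\setminus\{i,j\})F(z_j,z_i)+|G|\,\Lambda y_{lx}\,F\Big(\frac1{n_l}\sum_{i\in G}h_l(G\setminus i)z_i,\ e_{m+1}\Big).$$

The double sum vanishes, because the terms $(i,j)$ and $(j,i)$ cancel. Expanding along the last row, the remaining value of $F$ is $\det A^\theta$, where $A^\theta$ is the $m\times m$ matrix with rows

$$A_k^\theta=\frac1{n_k}\sum_{j\in G_k}h_k(G_k\setminus j)\,\varphi(c_j).$$

This matrix depends on neither $l$ nor $x$. With $\alpha_\theta=e^{-\kappa\sum_k\varepsilon_k}\det A^\theta$, the rate of every non-empty group $G_l$ is therefore

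$$q+\sum_{\theta\text{ admissible}}\alpha_\theta\big(\hat P_l\pi^\theta-q\big).$$

This is component $l$ of a single affine combination of $(q,\dots,q)$ and the points $(\hat P_k\pi^\theta)_k$. All of these lie in $\mathcal L$, so the allocation is balanced.

#### 3.1.4 Final bound

Let $\xi=m^2\sqrt{dN}/(\gamma\ell\sigma)$. Regret is at most 1, so we may assume $\xi\le1/100$.

By Equation 5,

$$p_i\ge\sum_{\theta\text{ admissible}}e^{-\kappa\sum_k\varepsilon_k}\prod_kh_k(G_k\setminus i)\;\pi^\theta(c_i).$$

Since $\kappa\ge1$, we have $\prod_kh_k(G_k\setminus i)\ge e^{-\kappa\sum_k\varepsilon_k}\prod_kh_k(G_k)$. Now let $\theta$ be random with law $\prod_k\omega(\theta_k-T(G_k))$. Rewards are non-negative, so

$$V(p)\ge\mathbb E\Big[\mathbf 1\{\theta\text{ admissible}\}\;e^{-2\kappa\sum_k(t_k(G_k)+\varepsilon_k)}\;V(\pi^\theta)\Big].\tag{6}$$

Let $\tau=\|\theta-T\|_1/\ell$. Then $\mathbb E\tau\le md/(\varepsilon\ell)=\gamma\sigma\xi/m$, and Markov's inequality gives $\mathbb P(\tau>\sigma/4)\le4\xi$.

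Suppose $\tau\le\sigma/4$. Then the entries of $\theta$ lie in $[-N,2N]$, and

$$n_k\ge\ell/2,\qquad \sum_kt_k(G_k)\le2\tau,\qquad \|\hat P_k-P_k\|_1\le2\tau.$$

So the $\hat P_k$ have separation at least $\sigma/2$. Lemma 1(a) gives $\kappa\le\kappa_0:=28m/(\gamma\sigma)$. Using $\ell\le N$,

$$\kappa\sum_k\varepsilon_k\le\kappa_0m\varepsilon+2m\kappa_0^2/\ell\le28\xi+1568\xi^2\le44\xi<1.$$

In particular, $\theta$ is admissible. Lemma 1(b), applied to a policy attaining OPT, gives $V(\pi^\theta)\ge\mathrm{OPT}-4m\tau/(\gamma\sigma)$.

Substitute these bounds into Equation 6, using $e^{-a}V\ge V-a$ for $a\ge0$ and $V\in[0,1]$:

$$\mathrm{Regret}\le4\xi+\frac{4m\,\mathbb E\tau}{\gamma\sigma}+4\kappa_0\mathbb E\tau+88\xi\le(4+4+112+88)\,\xi.\qquad\blacksquare$$

#### 3.1.5 Discussion

For fixed $m$ and $\gamma$ and groups of comparable size, the bound is $O(\sqrt{d/N}/\sigma)$. The rule does not need to know $\ell$ or $\sigma$.

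The theorem also applies to continuous or high-dimensional contexts. Take any previously learned deterministic decision rule and any predictor of the label. Define a unit's type as its recommended action together with its predicted label, so that $d=Km$. Suppose the recommended rates are within $\delta$, entrywise, of a point of $\mathcal L\cap\Delta_K^m$. By Lemma 1(b), our rule loses at most $m\delta/(\gamma\sigma)+208\xi$ relative to the recommendations, whatever the dimension of the contexts.

### 3.2 The trade-off between parity and regret

In this section and the next, balance means demographic parity. We measure violations in numbers of people, by the *imbalance*

$$\max_{k,x}\Big|\sum_{i\in G_k}\big(p_i(x)-\bar p(x)\big)\Big|.$$

**Theorem 3.2 (Lower bound).** Let $m=K=2$, $J\ge10^4$ and $d=J+2$. Let $N$ be a multiple of $4J$, and let $0<\sigma_0\le1/8$. There are types and rewards with the following property. Every impartial rule whose imbalance never exceeds $\sqrt{JN}/400$ has

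$$\mathrm{Regret}\ge\frac1{560}\min\Big\{1,\frac{\sqrt{J/N}}{\sigma_0}\Big\}$$

for some label vector with $\ell\ge N/4$ and $\sigma\ge\sigma_0$.

*Proof.* Use labels $\pm1$ and actions $0,1$, and let $p_i$ denote the probability of action 1. Types $a$ and $b$ have $N/4$ units each. Each of $J$ neutral types has $n=N/(2J)$ units. The advantage $\mu_i(1)-\mu_i(0)$ is $1$ at $a$, $-1$ at $b$, and $0$ elsewhere. Up to an additive constant, the value is

$$U=\frac1N\Big(\sum_{c_i=a}p_i-\sum_{c_i=b}p_i\Big)\in[-\tfrac14,\tfrac14].$$

Let $U^*$ be the corresponding benchmark. Constant policies show that $U^*\ge0$.

Put $u=\sqrt{J/N}$ and $v=\max\{8\sigma_0,u\}\le1$. Draw independent labels with mean $v$ at $a$, mean $-v$ at $b$, and mean $0$ elsewhere. Let $S$ be their sum. Let $S_c$ and $N_c$ be the label sum and the number of units of type $c$.

*The rule gains little.* Impartiality makes $p_i$ independent of $w_i$, so $\mathbb E\sum_iw_ip_i=vN\,\mathbb EU$. The imbalance bound gives $\sum_iw_ip_i\le|S|+uN/200$. Since $\mathbb E|S|\le\sqrt N$,

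$$\mathbb EU\le\frac uv\Big(\frac1{\sqrt J}+\frac1{200}\Big).\tag{7}$$

*The batch is usually well separated.* Let $\mathcal E$ be the event that $|S|\le vN/4$ and $|S_a-S_b-vN/2|\le vN/4$. Chebyshev's inequality gives

$$\mathbb P(\mathcal E^c)\le\frac{24}{v^2N}\le\frac{24}{J}\cdot\frac uv.$$

On $\mathcal E$ we have $\ell\ge N/4$. With $\nu_c=S_c-N_cS/N$, direct calculation gives

$$P_+(c)-P_-(c)=\frac{2N\nu_c}{N^2-S^2}.$$

Since $\nu_a-\nu_b=S_a-S_b\ge vN/4$, we get $\|P_+-P_-\|_1\ge v/2$. Hence $\sigma\ge v/8\ge\sigma_0$.

*The benchmark gains more.* For a neutral type, Hölder's inequality gives $\mathbb E|S_c|\ge(\mathbb ES_c^2)^{3/2}/(\mathbb ES_c^4)^{1/2}\ge\sqrt{n/3}$. So $\sum_{\text{neutral}}|S_c|$ has mean at least $uN/\sqrt6$ and variance at most $N/2$. Let $\mathcal F$ be the event that this sum is at least $uN/4$ and $|S|\le uN/4$. Chebyshev's inequality gives $\mathbb P(\mathcal F^c)\le36/J$.

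On $\mathcal E\cap\mathcal F$, we have $Z:=\sum_{\text{neutral}}|\nu_c|\ge uN/8$. Let $t=u/(8v)$, and define

$$\pi(a)=\frac{1+t}2,\qquad\pi(b)=\frac{1-t}2,\qquad\pi(c)=\frac12-\frac{t(S_a-S_b)}{2Z}\operatorname{sign}(\nu_c)\quad(c\text{ neutral}).$$

These are probabilities, because $t(S_a-S_b)\le tvN\le Z$. They satisfy $\sum_c\pi(c)\nu_c=0$, so $\pi$ has parity. Thus $U^*\ge t/4=u/(32v)$ on this event.

Combining this with Equation 7 and $\mathbb E[U\mathbf 1_{\mathcal E}]\le\mathbb EU+\mathbb P(\mathcal E^c)/4$,

$$\mathbb E\big[(U^*-U)\mathbf 1_{\mathcal E}\big]\ge\frac uv\Big(\frac{1-60/J}{32}-\frac1{\sqrt J}-\frac1{200}-\frac6J\Big)\ge\frac{u}{70v}.$$

Some label vector in $\mathcal E$ has at least this regret, and $u/v=\min\{1,u/(8\sigma_0)\}$. ∎

A somewhat larger tolerance removes the regret entirely.

**Theorem 3.3 (Zero regret).** Let $H=md+\ln N$. Some impartial rule has $\mathrm{Regret}\le0$ and imbalance at most $10\sqrt{HN}$ for every label vector.

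*Proof.* In this proof, set $\varepsilon=\sqrt{H/N}$ and $u=2\sqrt{HN}$, and let $\zeta\sim\omega^{\otimes m}$. Each coordinate satisfies $\mathbb Ee^{\varepsilon|\zeta_j|/2}\le2$. Hence $\mathbb P(\|\zeta\|_1>u)\le2^{md}e^{-H}\le1/N$.

For any table $\theta$, let $\pi^\theta$ now maximize $V$ over policies satisfying

$$\Big|\sum_c\theta_k(c)\big(\pi(x|c)-\bar\pi(x)\big)\Big|\le u+1\qquad\text{for all }k,x.$$

The batch average $\bar\pi$ does not involve labels. Unit $i$ draws $\theta=T^{(i)}+\zeta$. If $\|\zeta\|_1\le u$, it follows $\pi^\theta$ with probability $e^{-\varepsilon}$. In all other cases it takes its highest-reward action. This rule is impartial.

The probability that unit $i$ follows $\pi^\theta$ is at most $\mathbb P(T+\zeta=\theta)$, and it is zero unless $\|\theta-T\|_1\le u+1$. For such $\theta$, a policy attaining OPT is feasible, so $V(\pi^\theta)\ge\mathrm{OPT}$. Each unit's shortfall from its highest reward is non-negative. Summing shortfalls over $i$ and $\theta$ shows that the rule's total shortfall is at most the benchmark's. Thus $V(p)\ge\mathrm{OPT}$.

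The policy $\pi^\circ=\mathbb E\pi^{T+\zeta}$ has imbalance at most $u+1+\mathbb E\|\zeta\|_1\le3\sqrt{HN}+1$. Each entry of $p_i$ is within $2\varepsilon+1/N$ of the corresponding entry of $\pi^\circ(c_i)$. This adds at most $4\sqrt{HN}+2$ to the imbalance. ∎

In the setting of Theorem 3.2 with $d\ge\ln N$, the trade-off is therefore a step. The worst-case regret has order $\min\{1,\sqrt{d/N}/\sigma_0\}$ for every tolerance from zero up to a small multiple of $\sqrt{dN}$. It disappears at a large multiple of $\sqrt{dN}$.

### 3.3 Soundness

Now let the units be independent draws from the causal model, independent of the learning phase. Assume that all types and labels have positive probability. Let $P_k^*$ be the law of $\mathcal C^A$ given $W=k$, and let $\mu(c,x)=\mathbb E[Y\mid do(x),c]$. Let $V^*$ be the largest population reward of a policy with $P_1^*\pi=\dots=P_m^*\pi$.

With a budget of $B$ unit-cost experiments, the agent requests $\lfloor B/(dK)\rfloor$ samples of each context–action pair in one shot. It uses the sample means as its reward estimates.

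**Theorem 3.4 (Soundness).** If the $P_k^*$ are linearly independent, the expected mean reward of the rule in Equation 3 tends to $V^*$ as $B,N\to\infty$. No sequence of impartial rules with imbalance $o(N)$ has limit superior above $V^*$.

*Proof.* Condition on the learning data and all types. An impartial $p_i$ is then independent of unit $i$'s label and potential rewards. So the expected mean reward is $\mathbb E\frac1N\sum_i\langle\mu(c_i,\cdot),p_i\rangle$. This is the population reward of the policy $\pi_N(c)=\frac1N\sum_i\mathbb E[p_i\mid c_i=c]$.

The same independence gives $\mathbb E\frac1N\sum_{i\in G_k}p_i=\mathbb P(W=k)\,P_k^*\pi_N$. If the imbalance is $o(N)$, the law of large numbers shows that the left side is $\mathbb P(W=k)\,\mathbb E\bar p+o(1)$. Every limit point of $\pi_N$ therefore has population parity. This proves the second claim.

For the first claim, the reward estimates and empirical frequencies converge in probability to their true values. Hence $\ell/N$ and $\sigma$ have positive limits. Lemma 1(b), applied to a policy attaining $V^*$, gives $\mathrm{OPT}\ge V^*-o_{\mathbb P}(1)$. Theorem 3.1, bounded convergence and the second claim finish the proof. ∎

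## 4 Fairness results

### 4.1 Counterfactual fairness

Suppose that units do not affect one another and that no main context is a descendant of $W$. An intervention on $W_i$ then leaves the learning data, all types and $w_{-i}$ unchanged. So it leaves an impartial $p_i$ unchanged, which gives counterfactual fairness in the sense of Kusner et al. (2017). If some main contexts descend from $W$, impartiality removes only the direct effect of $W_i$.

Small regret also requires the contexts to be associated with $W$. Both conditions can hold together, for example when the main contexts are ancestors of $W$, as in the basic graph of Subramanian and Ravindran (2024). If the contexts are independent of $W$, then $\sigma$ is typically $O(\sqrt{d/N})$. Theorem 3.2 shows that constant worst-case regret is unavoidable at that separation.

### 4.2 Demographic parity with deterministic decisions

A deterministic impartial rule gives a stronger guarantee: the action itself is unchanged by the intervention. Integer counts cannot always have exactly equal rates, but a bounded rounding error suffices. The *count* of action $x$ in group $k$ is $\sum_{i\in G_k}p_i(x)$.

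**Theorem 4.1 (Derandomization).** Let $p$ be the rule in Equation 3. Each statement below holds for all label vectors simultaneously.

(a) Some deterministic impartial rule has every count within $2(m+1)$ of that of $p$, and value within $2m(m+1)/N$ of $V(p)$.

(b) If $m=K=2$, some deterministic impartial rule has every count equal to the floor or ceiling of that of $p$, and value within $6/N$ of $V(p)$.

(c) If $m=K=2$, an explicit deterministic impartial rule has count error below 1 in each type–label cell. Given $p_i$, it decides for unit $i$ in $O(N)$ arithmetic operations.

*Proof.* (a) Introduce a variable $a_{i,v,x}$ for each unit $i$, each vector $v$ of the other labels, and each action $x$. Initialize it to $p_i(x)$ evaluated at $v$. Each block $(i,v)$ sums to 1. Any 0–1 assignment with these block sums defines a deterministic impartial rule.

For each $w$, consider the linear forms

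$$\sum_{i\in G_k}a_{i,w_{-i},x}\quad\text{for all }k,x,\qquad\text{and}\qquad\frac1m\sum_{i,x}\mu_i(x)\,a_{i,w_{-i},x}.$$

Each $v$ has $m$ completions to a full label vector. So the coefficients of any one variable sum to at most $m+1$ over all forms.

Call a variable *floating* if it lies in $(0,1)$. Call a form *heavy* if its coefficients on floating variables sum to more than $2(m+1)$. If there are $r\ge1$ floating variables, fewer than $r/2$ forms are heavy. At most $r/2$ blocks contain floating variables, since each such block contains at least two.

Some nonzero change of the floating variables therefore preserves all heavy forms and all block sums. Move in that direction until a variable reaches 0 or 1, and repeat. A form is unchanged while heavy and changes by at most $2(m+1)$ afterwards. This proves (a).

(b) Keep one variable $a_{i,v}$, the probability of action 1. For each $w$ and $k$, order $G_k$ by non-increasing advantage $\mu_i(1)-\mu_i(0)$. Each initial segment of this order defines a set of variables $a_{i,w_{-i}}$.

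For fixed $k$, a variable determines $w$ uniquely. So the sets belonging to label $k$ form a *laminar* family: any two are nested or disjoint. The incidence matrix of a union of two laminar families is totally unimodular (Schrijver, 2003, Chapter 41). Hence there is a 0–1 assignment in which the sum over every such set is the floor or ceiling of its original value.

This gives the claim about counts. Within a group, the rounding errors have partial sums of size at most 1, and the advantages are monotone in $[-1,1]$. Summation by parts bounds the change in that group's total reward by 3.

(c) Treat each type separately, numbering its units $1,2,\dots$. Define

$$M_i=\sum_{j\ne i:\,w_j=1}j+\#\{j<i:w_j=2\},$$

and give unit $i$ the action $\lfloor p_i(M_i+1)\rfloor-\lfloor p_iM_i\rfloor$, where $p_i$ is its probability of action 1. This does not involve $w_i$.

Let $\Sigma$ be the sum of all indices with label 1. Then

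$$M_i=\begin{cases}\Sigma-1-\#\{j<i:w_j=1\},&w_i=1,\\ \Sigma+\#\{j<i:w_j=2\},&w_i=2.\end{cases}$$

So $M_i$ runs through consecutive integers within each type–label cell. The probability $p_i$ is constant on the cell, since it depends only on $c_i$ and $T^{(i)}$. The sum of the actions telescopes to within less than 1 of the fractional count. ∎

For example, take two groups and a selection quota $q\in(0,1)$. Part (b) always selects $\lfloor q|G_k|\rfloor$ or $\lceil q|G_k|\rceil$ members of each group, and nobody can change their own outcome by changing their label. For demographic parity, the rule in part (b) has imbalance below 1, so Theorem 3.2 shows that its regret is also of optimal order.

## 5 Discussion and conclusion

Exact parity and impartiality can be achieved together without giving up the use of context. In a batch, both hold for every configuration of labels, and the optimal cost has order $\min\{1,\sqrt{d/N}/\sigma\}$. Deterministic decisions add only a bounded rounding error.

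The results have three limitations. The rule needs the labels of the other units when it decides. The dependence on $m$ and $\gamma$ is not shown to be optimal, and the numerical constants are large. Finally, the roundings in Theorem 4.1(a) and (b) range over exponentially many label vectors, and finding an efficient deterministic rounding for three or more groups remains open.
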